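\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}

\newcommand{\drm}{\mathrm{d}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Global stabilizability of saturating neural fields from sparse sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the global exponential stabilization of nonlinear Amari-type neural fields on $\RR^d$ by an input that is confined to a set $E$. The transfer function is a bounded sigmoid. The coupling is arbitrary, the kernels may change sign, and we allow bounded delays and several populations, all actuated on $E$. If the transfer function is odd, or if rest is the only constant equilibrium, we show that rest is stabilizable from sets of arbitrarily small density, at a cost proportional to the initial state. It suffices that $E$ is thick and cuts its complement into uniformly bounded cells, by walls whose width does not depend on the size of the cells. The scale of thickness is arbitrary for Gaussian-type kernels with constant delays, and is assumed small otherwise. For one undelayed population with a threshold and strong net excitation, we find an explicit critical density for finely distributed sets with such walls. Every larger density suffices for every kernel, and smaller densities fail for even nonnegative kernels. An example shows that the walls cannot be replaced by the Geometric Control Condition, even together with large actuated patches.
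\end{abstract}

\section{Introduction}

The equation of Amari \cite{amari} models the mean potential in a sheet of interacting neurons. We study its controlled form for $n$ populations in $d$ space dimensions,
\begin{equation}\label{eq:amari}
(\partial_t+\alpha)a-Kf(a)=\1_Eu,\qquad a|_{[-\tau,0]}=a_0,
\end{equation}
where
\[
(Kr)_i(t;x)=\mu\sum_{j=1}^n\int k_{ij}(z)\,r_j(t-\tau_{ij}(z);x-z)\,\drm z .
\]
Here $a(t;x)\in\RR^n$ is the deviation from rest, the diagonal matrix $\alpha$ contains the decay rates, and $\mu>0$ is the coupling constant. The $k_{ij}$ are interaction kernels and the $\tau_{ij}\in[0,\tau]$ are delays. Each component of the transfer function $f$ is a bounded sigmoid. The input $u$ acts on all populations, but only in the control set $E\subseteq\RR^d$.

A basic question in neurostimulation is how much tissue must be actuated in order to return every state to rest. Controllability for $E=\RR^d$ is studied in \cite{tamekue}. Global stabilization with partial actuation is proved in \cite{chaillet,brivadis} under a small-gain condition, which makes the unactuated part stable by itself. Bombach and Ragni \cite{bombach} took $E$ to be a thick set. For one population without delay, they stabilized the linearized field when $\mu\sup\operatorname{Re}\hat k<2\alpha$; compare \cite{alphonse,egidi}. They stabilized the nonlinear field when, in addition, the nonlinear part of $f$ has a small Lipschitz constant. They left open strong coupling, several populations and delays, and they proposed to examine the Geometric Control Condition (GCC) of \cite{bardos}.

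We treat the nonlinear problem without any smallness condition on $\mu$ or $f$. Besides thickness, we ask that $E$ divide its complement into uniformly bounded cells by walls of a certain width $w$. This width does not depend on the size of the cells, so the walls may occupy an arbitrarily small fraction of space. We obtain three results.

First, suppose that $f$ is odd, or that rest is the only constant equilibrium. Then such sets stabilize rest globally, exponentially and cost-uniformly, however small their density (Theorem~\ref{thm:main}). The scale of thickness is arbitrary for Gaussian and Mexican hat kernels with constant delays. For other kernels and delays it is assumed small. The theorem covers $f=\tanh$ with any kernel, and one population with any sigmoid and $\int k\le0$. It also covers excitatory--inhibitory fields that oscillate about a unique equilibrium.

Second, consider one population without delay, and let $f(\theta)=\tanh(\theta-\theta_0)+\tanh\theta_0$ with $\theta_0>0$. If $m=\mu\alpha^{-1}\int k$ exceeds $\theta_0/\tanh\theta_0$, then the density
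\[
\rho_c=\tanh\theta_0-\theta_0/m
\]
is critical for finely distributed sets with walls. Any larger density suffices, whatever the shape of the kernel. Smaller densities fail for every even nonnegative kernel (Theorem~\ref{thm:density}).

Third, the walls cannot be dropped in general. For $f=\tanh$ and a sum of three Gaussians in the plane, there are thick sets that satisfy the GCC and contain a lattice of discs of any prescribed radius, but do not stabilize rest (Theorem~\ref{thm:toom}).

The difficulty is saturation. The input reaches the complement of $E$ only through the bounded quantity $f(a)$, so a sparse set is a weak actuator however large $u$ is. The closest global results under such constraints concern boundary control of reaction--diffusion equations \cite{pouchol,ruiz,affili}. They use comparison principles, travelling waves and paths of steady states, the last following \cite{coron}. A balance condition between two stable states also appears in \cite{pouchol,ruiz}. A Mexican hat field, however, has no comparison principle, and no description of its steady states is available.

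We use translation invariance instead. We extend the state of a cell periodically and compress the periodic field slowly. The walls feed the copies into the cell, and the thick part of $E$ corrects the small error caused by the compression. When the period is far below the range of the kernel, the field is almost constant. Several different states may be placed in one period, and each of them is then steered to the same constant state. This makes the theorems of Borsuk--Ulam and Schauder applicable. The topological step is in the spirit of Winfree's argument for a stimulus that stops an oscillator \cite{winfree}, and the example for the third result adapts Toom's rule \cite{toom}.

Section~\ref{sec:prelim} contains the assumptions and tools. Section~\ref{sec:cell} treats a single cell, and Section~\ref{sec:global} treats the whole field. The critical density and the example are in Section~\ref{sec:sharp}. Section~\ref{sec:discussion} discusses limitations and open questions.

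\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and standing assumptions}

We write $|\cdot|$ for the maximum norm of a vector, for the induced norm of a matrix, and for Lebesgue measure. The open cube of side $L$ centered at $0$ is $\Pi_L$, and $\|\cdot\|_p$ is the norm of $L^p(\RR^d)$. All sets and functions are measurable. Throughout, we assume:
\begin{itemize}
\item $\alpha_0=\min_i\alpha_i>0$;
\item the $k_{ij}$ and $\tau_{ij}$ are continuous, and $|k_{ij}(z)|\le C(1+|z|)^{-d-1}$;
\item $f(\theta)=(f_j(\theta_j))_j$, where $f_j\in C^1(\RR)$ is bounded, $f_j(0)=0$ and $0<f_j'\le\Lambda$.
\end{itemize}
We put $F=\sup|f|$ and let $\cB$ be the closure of $f(\RR^n)$, a compact box. We fix $p\in[1,\infty]$ and a rate $\beta\in(0,\alpha_0)$.

We call the interaction \emph{entire} if each $\tau_{ij}$ is constant, each $k_{ij}$ is smooth, and
\[
\sum_\nu c^{|\nu|}\|\partial^\nu k_{ij}\|_1/\nu!<\infty\quad\text{for all }c>0 .
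\]
Here $\nu$ runs over multi-indices and $|\nu|$ is its length. By Cauchy's estimates, finite sums of polynomials times Gaussians satisfy this condition.

An \emph{equilibrium} is a vector $y\in\RR^n$ with $\alpha y=\mu(\int k)f(y)$. The equilibria form a compact set that contains $0$.

Solutions of \eqref{eq:amari} are absolutely continuous in $t$ for almost every $x$. We use the Volterra form of the equation. Set
\[
h_{ij}(s;z)=\mu k_{ij}(z)\euler^{-\alpha_i(s-\tau_{ij}(z))}\1_{\{s\ge\tau_{ij}(z)\}}
\]
and $h_0(s)=\int h(s;z)\,\drm z$. Then $|h(s;z)|\le C\euler^{-\alpha_0s}(1+|z|)^{-d-1}$. For $r$ defined for $t\ge0$ and extended by zero, let
\[
Hr(t)=\int_0^th(s)*r(t-s)\,\drm s ,
\]
so that $(\partial_t+\alpha)Hr=Kr$. Outside $E$, equation \eqref{eq:amari} is equivalent to
\begin{equation}\label{eq:volterra}
a=g+Hf(a).
\end{equation}
The \emph{free term} $g$ solves $(\partial_t+\alpha)g=K[\1_{\{t\le0\}}f(a_0)]$ with $g(0)=a_0(0)$. The right-hand side vanishes for $t>\tau$. Hence, with $\|a_0\|=\sup_t\|a_0(t)\|_p$, there is a function $G$ such that
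\begin{equation}\label{eq:free}
\begin{gathered}
|g(t;x)|\le\euler^{-\beta t}G(x),\\
\|G\|_p+\euler^{\beta t}\|\partial_tg(t)\|_p\le C\|a_0\| .
\end{gathered}
\end{equation}

\subsection{Geometric conditions and cited results}

\begin{definition}
A set $E$ is \emph{$(L,\rho)$-thick} if $|E\cap(x+\Pi_L)|\ge\rho L^d$ for all $x$. It is \emph{$w$-separating} if $E^c=\RR^d\setminus E$ is a union of sets $D_j$, the \emph{cells}, with $\sup_j\operatorname{diam}D_j<\infty$ and $\dist(D_i,D_j)\ge w$ for $i\ne j$.
\end{definition}

Both properties pass to supersets. The grid
\[
W_{\ell,w}=\{x:\dist(x_i,\ell\ZZ)\le w/2\text{ for some }i\}
\]
is $w$-separating and has density at most $dw/\ell$. An $L\ZZ^d$-periodic set $E_0$ of density $\rho$ is $(L,\rho)$-thick. Thus $E_0\cup W_{\ell,w}$ has both properties, and its density is at most $\rho+dw/\ell$.

We use three classical results. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. By the Borsuk--Ulam theorem, a continuous odd map $\partial[-1,1]^{N+1}\to\RR^N$ has a zero. For both, see \cite{granas}. By the Remez inequality of \cite{brudnyi}, a real polynomial $\pi$ of degree at most $J$ satisfies
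\begin{equation}\label{eq:remez}
\sup_U|\pi|\le(4d|U|/|V|)^J\sup_V|\pi|
\end{equation}
for every cube $U$ and every $V\subseteq U$ of positive measure.

\section{Steering a single cell}\label{sec:cell}

In this section we consider a cube $Q=\Pi_\ell$. The firing rate outside $Q$ may be chosen freely in $\cB$, and inside $Q$ the equation must hold up to a small error. As in \cite{miller}, the free term serves as the state. Let $Y$ be the space of continuous maps $g:[0,\infty)\to L^1(Q;\RR^n)$ with
\[
\|g\|=\sup_{t\ge0}\euler^{\beta t}\|g(t)\|_{L^1(Q)}<\infty .
\]

\begin{definition}
A \emph{plan} of duration $T\ge0$ is a function $r:[0,T]\times\RR^d\to\cB$, extended by zero. Its \emph{defect} for $g\in Y$ is
\[
\operatorname*{ess\,sup}_{0\le t\le T}\|r(t)-f(g(t)+Hr(t))\|_{L^1(Q)} ,
\]
and its \emph{endpoint} is $(g+Hr)(T+\cdot)\in Y$. We denote by $\cR_{Q,\eps}(g)$ the set of endpoints of plans whose defect for $g$ is at most $\eps$.
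\end{definition}

Two properties follow directly from the definition.
\begin{itemize}
\item[(P1)] A plan for $g$, followed by a plan for its endpoint, is a plan for $g$. Its defect is the larger of the two defects.
\item[(P2)] Replacing $g$ by $\tilde g$ changes the defect by at most $\Lambda\|g-\tilde g\|$ and the endpoint by at most $\euler^{-\beta T}\|g-\tilde g\|$.
\end{itemize}

The spatially constant states form the set $X\subset Y$ of all functions
\[
\xi(t)=\int_0^\infty h_0(t+s)v(s)\,\drm s,\qquad v:[0,\infty)\to\cB .
\]
The admissible $v$ form a weak$^*$ compact convex set. The functions $\xi$ are equicontinuous and uniformly $O(\euler^{-\alpha_0t})$. Hence $X$ is compact and convex. An equilibrium $y$ corresponds to $\xi_y(t)=\int_t^\infty h_0(s)f(y)\,\drm s$.

For $\xi\in X$, the equation $r=f(\xi+Hr)$ has a unique spatially constant solution. Its restriction to $[0,t]$ is a plan with defect zero and with an endpoint $\varphi_t\xi\in X$. By Gronwall's inequality, $\varphi$ is a continuous semiflow on $X$.

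\subsection{Slow compression}

Fix a period $P>0$. For a $P\ZZ^d$-periodic free term $\gamma$, let $\bar\gamma$ be its spatial mean and let $\gamma_c(t;x)=\gamma(t;c+x)$. Let $\Gamma_M$ be the set of those $\gamma$ for which all $\gamma_c$ lie in $Y$ and $\sup_c\|\gamma_c\|\le M$. This supremum defines the topology of $\Gamma_M$.

\begin{lemma}\label{lem:zoom}
Given $Q$, $P$ and $\delta>0$, there is a $T_0$ with $\euler^{-\beta T_0}\le1/4$ such that the following holds. For $M\ge1$ and $T=T_0+\beta^{-1}\log M$, there is a continuous map $\Psi:\Gamma_M\to Y$ with these properties.
\begin{enumerate}
\item For every $c\in\RR^d$, some plan of duration $T$ for $\gamma_c$ has defect at most $\delta$ and endpoint within $\delta$ of $\Psi(\gamma)$.
\item $\dist(\Psi(\gamma),X)\le\delta$, and $\Psi(\gamma)\in X$ if $\bar\gamma\in X$.
\item $\Psi(\xi)=\varphi_T\xi$ for $\xi\in X\cap\Gamma_M$.
\item If $f$ is odd, then $\Psi$ is odd.
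\end{enumerate}
\end{lemma}

The essential point is that $\Psi(\gamma)$ does not depend on $c$.

\begin{proof}
Choose $\delta'\in(0,1/4]$ with $(2^d+1)(1+\Lambda)\delta'\le\delta/2$. Put
\[
T_1=\beta^{-1}\log(M/\delta'),\quad T=T_1+T_2,\quad\lambda(t)=\euler^{\sigma(t-T_1)_+}.
\]
The constants $\sigma,T_2>0$ are chosen below, independently of $M$. Picard iteration gives a unique periodic solution of $S=f(\gamma+\tilde HS)$ on $[0,T]$, where
\[
\tilde HS(t;x)=\int_0^t\!\!\int h(s;z)S(t-s;x-\lambda(t)z)\,\drm z\,\drm s .
\]
By Gronwall's inequality, $S$ depends continuously on $\gamma$ in the $L^1$-norm over a period, uniformly in $t$. Define
\[
\Psi(\gamma)(t)=\bar\gamma(T+t)+\int_0^Th_0(T+t-s)\bar S(s)\,\drm s .
\]
This map is continuous, and 3) and 4) follow from uniqueness. The integral belongs to $X$, and so does the sum if $\bar\gamma\in X$. Since $\|\bar\gamma\|\le M$, the first term has norm at most $\delta'$. This proves 2). For 1), we take the plan
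\[
r(t;x)=S(t;c+\lambda(t)x).
\]

\paragraph{Defect}
The functions $\gamma(t;c+\lambda(t)x)$ and $\gamma_c(t;x)$ agree for $t\le T_1$. A cube of side $\lambda\ell$ is covered, up to a null set, by $\lceil\lambda\rceil^d\le(2\lambda)^d$ translates of $Q$. So for $t>T_1$ the two functions differ by at most $(2^d+1)\delta'$ in $L^1(Q)$. This contributes at most $\delta/2$ to the defect.

Next, let $\theta=\lambda(t)/\lambda(t-s)\in[1,\euler^{\sigma s}]$ and $h_{\theta,x}(s;z)=\theta^dh(s;x+\theta(z-x))$. A change of variables gives
\[
Hr(t;x)=\int_0^t\!\!\int h_{\theta,x}(s;z)\,S\bigl(t-s;c+\lambda(t)(x-z)\bigr)\drm z\,\drm s .
\]
For $x\in Q$, this differs from $\tilde HS(t;c+\lambda(t)x)$ by at most
\[
F\int_0^\infty\sup_{x\in Q,\;1\le\theta\le\euler^{\sigma s}}\|h_{\theta,x}(s)-h(s)\|_1\,\drm s .
\]
The integrand is at most $2\|h(s)\|_1$. It tends to $0$ as $\sigma\to0$, since translations and dilations are continuous on $L^1$. We fix $\sigma$ so small that this term also contributes at most $\delta/2$.

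\paragraph{Endpoint}
The terms $\gamma_c(T+\cdot)$ and $\bar\gamma(T+\cdot)$ differ by at most $2\delta'\le\delta/2$ in $Y$. Let
\[
\omega(s,\varrho)=\sup_{z\in\Pi_\varrho}\|h(s;\cdot+z)-h(s)\|_1 .
\]
The function $r(s)$ has period $P/\lambda(s)$ and mean $\bar S(s)$. Averaging over a period therefore gives
\[
|h(s')*r(s)-h_0(s')\bar S(s)|\le F\omega(s',P/\lambda(s)).
\]
In the endpoint at time $t$ we have $s'=T+t-s$. Thus $s'\ge t$ and $\lambda(s)\ge\euler^{\sigma(T_2-s')}$. The remaining part of the endpoint consequently differs from the integral in $\Psi(\gamma)$ by at most
\[
F|Q|\int_0^\infty\euler^{\beta s'}\omega\bigl(s',P\euler^{\sigma(s'-T_2)}\bigr)\,\drm s'
\]
in $Y$. By dominated convergence, this is at most $\delta/2$ for large $T_2$.
\end{proof}

\subsection{Reaching an equilibrium}

\begin{proposition}\label{prop:cell}
There is an equilibrium $y^*$ with the following property. For all $Q$ and $\eps>0$ there is a $T_0$ such that every $g\in Y$ has a plan of duration at most $T_0+\beta^{-1}\log^+\|g\|$, with defect at most $\eps$ and endpoint within $\eps$ of $\xi_{y^*}$. If $f$ is odd, one can take $y^*=0$.
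\end{proposition}

\begin{proof}
We first reduce the claim to constant states, and then treat the odd case and the general case.

\paragraph{Reduction}
It suffices to find $y^*$ such that
\begin{equation}\label{eq:dominant}
\xi_{y^*}\in\overline{\cR_{Q,\eps}(\xi)}\quad\text{for all }Q,\ \eps>0,\ \xi\in X .
\end{equation}
Indeed, let $\delta=\eps/(4+3\Lambda)$ and take a finite $\delta$-net of $X$. For each point of the net, \eqref{eq:dominant} gives a plan with defect at most $\delta$ that ends within $\delta$ of $\xi_{y^*}$. Extend $g$ with period $P=\ell$ and apply Lemma~\ref{lem:zoom} with $M=\max\{1,\|g\|\}$. The resulting plan ends within $3\delta$ of a point of the net. Continue with the plan of that point, and use (P1) and (P2).

Below, we place $N$ states in one period. We take $P=(N+1)\ell$, and call $Q+(j\ell,0,\dots,0)$, together with its periodic translates, the $j$th \emph{slot}, for $j=1,\dots,N$. Up to null sets, the slots are disjoint from each other and from $Q$. A function $\gamma$ that equals an element of $X$ on each slot and on the remaining set satisfies $\bar\gamma\in X$, by convexity. All such $\gamma$ lie in one set $\Gamma_M$.

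\paragraph{Odd transfer functions}
Let $\xi\in X$ and $0<\delta\le\eps$. Since $X$ is compact, there are times $t_1,\dots,t_I$ such that every element of $X$ that vanishes at these times has norm at most $\delta$. Put $N=nI+1$. For $s\in\partial[-1,1]^N$, let $\gamma^s$ equal $s_j\xi$ on the $j$th slot and $0$ elsewhere. We have $s_j\xi\in X$, because $X$ is convex and symmetric.

The map $s\mapsto(\Psi(\gamma^s)(t_i))_i\in\RR^{N-1}$ is continuous and odd, so it has a zero $s$. After replacing $s$ by $-s$ if necessary, some $s_j$ equals $1$. Apply part 1) of Lemma~\ref{lem:zoom} with $c$ the center of the $j$th slot. We obtain a plan for $\xi$ with defect at most $\delta$ and an endpoint of norm at most $2\delta$. As $\delta$ is arbitrary, \eqref{eq:dominant} holds with $y^*=0$.

\paragraph{General transfer functions}
For given $Q,\eps,\xi$, the equilibria that satisfy the inclusion in \eqref{eq:dominant} form a compact set. It shrinks as $Q$ grows and as $\eps$ decreases. By the finite intersection property, it suffices to fix $Q$, $\eps$ and $\xi_1,\dots,\xi_N\in X$, and to find an equilibrium $y$ with $\Delta(\xi_y)=0$, where
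\[
\Delta(\xi)=\max_j\dist(\xi,\cR_{Q,\eps}(\xi_j)).
\]
Let $\delta=\eps/(1+3\Lambda)$. Suppose that $\Delta(\xi)\le2\delta$, and apply the exact plan of $\xi$ to nearby points of $\cR_{Q,\eps}(\xi_j)$. By (P1) and (P2),
\begin{equation}\label{eq:contract}
\Delta(\varphi_t\xi)\le\euler^{-\beta t}\Delta(\xi).
\end{equation}

For $\xi\in X$ and $s\in[0,1]$, let $\gamma^{\xi,s}$ equal $(1-s)\xi+s\xi_j$ on the $j$th slot and $\xi$ elsewhere. Take $\Psi$ and $T$ from Lemma~\ref{lem:zoom} with accuracy $\delta/4$. We claim that
\begin{equation}\label{eq:seed}
\Delta(\Psi(\gamma^{\xi,s}))<\delta\quad\text{if }\Delta(\xi)\le2\delta\text{ or }s=1 .
\end{equation}
In the first case we use the plan with center $c=0$, where $\gamma^{\xi,s}_c=\xi$. By (P1) and (P2), the left-hand side is at most $\delta/4+2\delta\euler^{-\beta T}<\delta$. In the second case we use, for each $j$, the center of the $j$th slot, where $\gamma^{\xi,1}_c=\xi_j$.

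Now let $0<t\le T$ and $\chi=\min\{\Delta(\xi)/\delta,2\}$. Define
\[
\Phi_t(\xi)=\begin{cases}\varphi_{t+(T-t)\chi}\,\xi&\text{if }\chi\le1,\\ \Psi(\gamma^{\xi,\chi-1})&\text{if }\chi\ge1.\end{cases}
\]
By parts 2) and 3) of Lemma~\ref{lem:zoom}, this is a continuous self-map of $X$. Let $\zeta_t$ be a fixed point. By \eqref{eq:seed}, it has $\chi<1$. Then \eqref{eq:contract} forces $\Delta(\zeta_t)=0$, and hence $\varphi_t\zeta_t=\zeta_t$.

Let $\zeta$ be a limit point of $\zeta_{1/i}$ as $i\to\infty$. Then $\Delta(\zeta)=0$. Passing to the limit in $\varphi_{\lfloor it\rfloor/i}\zeta_{1/i}=\zeta_{1/i}$ gives $\varphi_t\zeta=\zeta$ for all $t$. The potential $(\varphi_t\zeta)(0)$ is therefore a constant $y$, and
\[
y=\zeta(t)+\int_0^th_0(s)f(y)\,\drm s .
\]
Letting $t\to\infty$ shows that $y$ is an equilibrium and that $\zeta=\xi_y$.
\end{proof}

\section{Stabilizability of the nonlinear equation}\label{sec:global}

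We use the nonlinear analogue of the cost-uniform notion in \cite{bombach}.

\begin{definition}
The set $E$ \emph{stabilizes} the equilibrium $y$ if there is an $M$ with the following property. Whenever $a_0-y\in C([-\tau,0];L^p)$, there is an input $u$ such that, for almost all $t>0$,
\[
\|a(t)-y\|_p+\|u(t)\|_p\le M\euler^{-\beta t}\|a_0-y\| .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Under the standing assumptions, there are an equilibrium $y^*$ and an $L_0\in(0,\infty]$ with the following property. For all $L<L_0$ and $\rho\in(0,1]$ there is a $w$ such that every $(L,\rho)$-thick, $w$-separating set stabilizes $y^*$.

One can take $y^*=0$ if $f$ is odd or if $0$ is the only equilibrium. One can take $L_0=\infty$ if the interaction is entire.
\end{theorem}

The sets $E_0\cup W_{\ell,w}$, with $\rho$ small and $\ell$ large, show that $y^*$ is stabilized by sets of arbitrarily small density.

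The proof needs two lemmas. The first takes the place of the Logvinenko--Sereda theorem. It states that any firing pattern can be imitated by one that is supported in $E$. We tile $\RR^d$ by the cubes $U$ of the lattice $L\ZZ^d$ and set
\begin{gather*}
\omega_L(s;z)=\sup_{v\in\Pi_{2L}}|h(s;z+v)-h(s;z)|,\\
\Omega_L=\iint\euler^{\beta s}\omega_L(s;z)\,\drm z\,\drm s .
\end{gather*}
The function $h(s;\cdot)$ is continuous at $z$ unless $s=\tau_{ij}(z)$ for some $i,j$. Thus $\Omega_L\to0$ as $L\to0$, by dominated convergence.

\begin{lemma}\label{lem:transfer}
Let $E$ be $(L,\rho)$-thick. Suppose that $\Lambda\Omega_L\le1/2$, or that the interaction is entire. Then there is a linear operator $R$ such that $R\psi=0$ on $E^c$ and, for all $p'\in[1,\infty]$,
\begin{gather*}
\|R\psi\|_{p'}\le\Theta\|\psi\|_{p'},\\
\|h(s)*(\psi-R\psi)\|_{p'}\le\eta(s)\|\psi\|_{p'},
\end{gather*}
where $\Lambda\int_0^\infty\euler^{\beta s}\eta(s)\,\drm s\le1/2$. The constant $\Theta$ depends on $E$ only through $L$ and $\rho$. In the first case, $\Theta=1/\rho$.
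\end{lemma}

\begin{proof}
In the first case, put $R\psi=\1_E|E\cap U|^{-1}\int_U\psi$ on each cube $U$. Then $\Theta=1/\rho$. The contribution of $U$ to $h(s)*(\psi-R\psi)(x)$ is
\[
\int_U\Bigl(h(s;x-z)-\frac1{|E\cap U|}\int_{E\cap U}\!h(s;x-z')\,\drm z'\Bigr)\psi(z)\,\drm z .
\]
Hence $|h(s)*(\psi-R\psi)|\le\omega_L(s)*|\psi|$, and Young's inequality applies.

In the entire case, we define $R$ on each component. Fix $J\ge1$. On $U$, let $R\psi=\1_E\pi$, where $\pi$ is the polynomial of degree less than $J$ for which $\psi-\1_E\pi$ is orthogonal on $U$ to all such polynomials. On at least half of $E\cap U$, the function $\pi^2$ is at most twice its mean over $E\cap U$. With $\Theta_J=2\rho^{-1}(8d/\rho)^{2J}$, inequality \eqref{eq:remez} therefore gives
\[
\sup_U\pi^2\le\frac{\Theta_J}{|U|}\int_{E\cap U}\pi^2=\frac{\Theta_J}{|U|}\int_U\psi\pi .
\]
So $|R\psi|$ is at most $\Theta_J$ times the mean of $|\psi|$ over $U$, and $R$ has norm at most $\Theta_J$.

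For $\kappa=k_{ij}$, consider the Taylor remainder
\[
\kappa_v(z)=\kappa(z)-\sum_{|\nu|<J}\partial^\nu\kappa(z+v)(-v)^\nu/\nu! .
\]
For $v\in\Pi_{2L}$ we have
\[
\|\kappa_v\|_1\le A_J:=L^J\sum_{|\nu|=J}\|\partial^\nu\kappa\|_1/\nu! .
\]
For $z'\in U$, the difference $\kappa(x-z)-\kappa_{z-z'}(x-z)$ is a polynomial in $z$ of degree less than $J$. Using orthogonality and averaging over $z'$, we obtain
\[
|\kappa*(\psi-R\psi)|\le\Bigl(L^{-d}\int_{\Pi_{2L}}|\kappa_v|\,\drm v\Bigr)*|\psi-R\psi| .
\]
Thus $\psi\mapsto\kappa*(\psi-R\psi)$ has norm at most $2^dA_J(1+\Theta_J)$. This tends to $0$ as $J\to\infty$, since the interaction is entire. Each $h_{ij}(s)$ is $k_{ij}$ times a factor of size $O(\euler^{-\alpha_0s})$, so a large $J$ gives the claim.
\end{proof}

The second lemma turns an approximate trajectory into an exact one.

\begin{lemma}\label{lem:track}
Let $E$ and $R$ be as in Lemma~\ref{lem:transfer}, and let $\cB_0\subset f(\RR^n)$ be a compact box that contains $0$. There is a $\delta>0$, depending only on $f$, $\cB_0$ and $\Theta$, with the following property.

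Suppose that $a_0(0)=0$ on $E$, and let $g$ be the free term of $a_0$. Let $b$, defined on $E^c$ and absolutely continuous in $t$, and $q$, defined on $\RR^d$, satisfy
\begin{enumerate}
\item $q\in\cB_0$ on $E$, while $q=f(b)$ and $b(0)=g(0)$ on $E^c$;
\item $|g+Hq-b|\le\delta$ on $E^c$;
\item $\|q(t)\|_p+\|b(t)\|_p+\|\partial_tb(t)\|_p\le A\euler^{-\beta t}$.
\end{enumerate}
Then some input $u$ gives
\[
\|a(t)\|_p+\|u(t)\|_p\le C(A+\|a_0\|)\euler^{-\beta t},
\]
where $C$ does not depend on $a_0$, $b$, $q$ or $A$.
\end{lemma}

\begin{proof}
Choose $\varrho>0$ such that $\cB_1=\cB_0+[-\varrho,\varrho]^n$ lies in $f(\RR^n)$, and put $\delta=\varrho/(4\Theta\Lambda)$. We call a function \emph{decaying} if its $L^p$-norm at time $t$ is at most $C(A+\|a_0\|)\euler^{-\beta t}$.

Let $\tilde q=q$ on $E^c$, and let $\tilde q(t)=\sigma^{-1}\int_{t-\sigma}^tq$ on $E$. Time translations are continuous on $L^1(\RR^{1+d})$, so we can fix $\sigma$, depending only on $h$, $F$ and $\delta$, such that $|H\tilde q-Hq|\le\delta$. On $E$ we have $\tilde q\in\cB_0$ and $\tilde q(0)=0$, and both $\tilde q$ and $\partial_t\tilde q$ are decaying. The function $e_0=\1_{E^c}(g+H\tilde q-b)$ is decaying and satisfies $|e_0|\le2\delta$.

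Consider the following equation for $e$:
\begin{align*}
e&=e_0+\1_{E^c}H(\psi-R\psi),\\
\psi&=\1_{E^c}\bigl(f(b+e)-f(b)\bigr).
\end{align*}
By Lemma~\ref{lem:transfer}, the right-hand side is a contraction with constant $1/2$, both for $\sup|e|$ and for $\sup_t\euler^{\beta t}\|e(t)\|_p$. So there is a decaying solution with $|e|\le4\delta$. In particular, $|R\psi|\le\varrho$, and we may define
\[
a=b+e\ \text{ on }E^c,\qquad a=f^{-1}(\tilde q-R\psi)\ \text{ on }E .
\]
Then $f(a)=\tilde q+\psi-R\psi$ everywhere, so \eqref{eq:volterra} holds on $E^c$. Since $e(0)=0$, we also have $a(0)=a_0(0)$ everywhere.

As $f^{-1}$ is Lipschitz on $\cB_1$, the function $a$ is decaying. On $E^c$, so is $\partial_ta=-\alpha a+Kf(a)$. It follows in turn that $\partial_t\psi$, $\partial_tR\psi$ and $\1_E\partial_ta$ are decaying. The input $u=(\partial_t+\alpha)a-Kf(a)$ is therefore decaying, and it vanishes on $E^c$.
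\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y^*$ be the equilibrium of Proposition~\ref{prop:cell}. We replace $f$, $a$, $r$ and $g$ by $f(y^*+\cdot)-f(y^*)$, $a-y^*$, $r-f(y^*)$ and $g-\xi_{y^*}$. This gives a field of the same type, preserves defects, and shifts endpoints by $-\xi_{y^*}$. We may therefore assume that $y^*=0$.

\paragraph{Choice of constants}
Choose $L_0$ such that Lemma~\ref{lem:transfer} applies for all $L<L_0$. Every $\cB$-valued $r$ satisfies $|Hr|\le A_0:=F\iint|h|$. Let $\cB_0=f([-A_0,A_0]^n)$ and take $\delta$ from Lemma~\ref{lem:track}. Choose $w$ and $\eps$ such that
\begin{equation}\label{eq:constants}
\begin{aligned}
2F\int_0^\infty\!\!\int_{z\notin\Pi_w}|h(s;z)|\,\drm z\,\drm s&\le\delta/4,\\
\eps\int_0^\infty\sup_z|h(s;z)|\,\drm s&\le\delta/4 .
\end{aligned}
\end{equation}
Let $E$ be $(L,\rho)$-thick and $w$-separating, with cells $D_j$. The sets $\hat D_j=D_j+\Pi_w$ are disjoint, and each lies in a translate of one fixed cube $Q$. From now on, constants may depend on $Q$.

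\paragraph{Initial step}
For $0\le t\le1$, choose the input so that $a(t)=(1-t)a_0(0)$ on $E$. By Gronwall's inequality, $a$ and $u$ are bounded by $C\|a_0\|$ in $L^p$ on this interval. Restarting at $t=1$, we may assume that $a_0(0)=0$ on $E$.

\paragraph{One plan for each cell}
Let $g_j=\1_{D_j}g$, regarded as an element of $Y$ on the corresponding translate of $Q$. There are $\cB$-valued functions $r_j$ such that, for almost all $t\ge0$,
\begin{align}
\|r_j-f(g_j+Hr_j)\|_{L^1(\hat D_j)}&\le\eps,\label{eq:defect}\\
|r_j(t;x)|&\le C\euler^{-\beta t}\|g_j\| .\label{eq:size}
\end{align}
Indeed, if $\Lambda\|g_j\|\le\eps$, take $r_j=0$. Otherwise, take the plan of Proposition~\ref{prop:cell} with accuracy $\eps/(1+\Lambda)$ and continue it by zero. Its duration $T_j$ satisfies $\euler^{\beta T_j}\le\euler^{\beta T_0}\max\{1,\|g_j\|\}\le C\|g_j\|$, which gives \eqref{eq:size}.

\paragraph{Gluing}
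Put $b=g+Hr_j$ on $D_j$. Put $q=f(g_j+Hr_j)$ on $\hat D_j$, and $q=0$ outside these sets. Condition 1) of Lemma~\ref{lem:track} holds because $g_j=0$ on $E$.

At a point $x\in D_j$ we have $g+Hq-b=H(q-r_j)$. We split the convolution into the parts $z\in\Pi_w$ and $z\notin\Pi_w$. In the first part, $x-z\in\hat D_j$. By \eqref{eq:constants} and \eqref{eq:defect}, each part is at most $\delta/4$. This proves condition 2).

Since $\beta<\alpha_0$, the bound \eqref{eq:size} also holds for $Hr_j$ and for $\partial_tHr_j=-\alpha Hr_j+Kr_j$. By \eqref{eq:free} we have $\|g_j\|\le\int_{D_j}G$, and H\"older's inequality gives
\[
\Bigl\|\sum_j\|g_j\|\1_{\hat D_j}\Bigr\|_p\le|Q|\,\|G\|_p\le C\|a_0\| .
\]
Thus condition 3) holds with $A=C\|a_0\|$, and Lemma~\ref{lem:track} completes the proof.
\end{proof}

\section{The critical density and the role of the walls}\label{sec:sharp}

In this section $n=1$ and there is no delay, as in \cite{bombach}. The negative results use the following comparison principle.

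\begin{lemma}\label{lem:compare}
Let $k\ge0$ and $D\subseteq E^c$. Let $\underline a$ be a bounded function on $D$ such that
\[
\alpha\underline a\le\mu k*\bigl(\1_Df(\underline a)+\1_{D^c}\inf f\bigr)\quad\text{on }D .
\]
For every bounded $a_0$ and every input, $Z(t)=\1_D(\underline a-a(t))_+$ satisfies
\[
Z(t)\le\sum_{j\ge0}\frac{(\mu\Lambda t)^j}{j!}\,k^{*j}*Z(0).
\]
\end{lemma}

\begin{proof}
On $D$ we have $(\partial_t+\alpha)(\underline a-a)\le\mu\Lambda k*Z$. Hence $Z(t)\le Z(0)+\mu\Lambda\int_0^tk*Z$. Since $Z$ is bounded, iteration gives the claim.
\end{proof}

\subsection{The critical density}

\begin{theorem}\label{thm:density}
Let $f(\theta)=\tanh(\theta-\theta_0)+\tanh\theta_0$ with $\theta_0>0$. Suppose that $m=\mu\alpha^{-1}\int k>\theta_0/\tanh\theta_0$, and put $\rho_c=\tanh\theta_0-\theta_0/m$.
\begin{enumerate}
\item For every $\rho\in(\rho_c,1)$ there are $L_0,w>0$ such that every $(L,\rho)$-thick, $w$-separating set with $L<L_0$ stabilizes $0$.
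\item Let $k$ be even and nonnegative, and let $0\le\vartheta<\rho_c$. There is an $\ell_0$ with the following property. If $k*\1_E\le\vartheta\int k$ on some cube of side $\ell_0$, then there is a bounded, compactly supported $a_0$ for which no input gives $\|a(t)\|_p\to0$.
\end{enumerate}
In particular, if $k$ is even and nonnegative and $\rho<\rho_c$, then for all small $L$ and all $w$ there is an $(L,\rho)$-thick, $w$-separating set that does not stabilize $0$.
\end{theorem}

\begin{proof}[Proof of 1)]
The idea is to hold a fraction $\rho$ of the tissue at a constant firing rate, chosen so that the averaged field becomes odd about $\theta_0$. Put
\[
v_1=\tanh\theta_0-\rho_c/\rho .
\]
Since $\rho>\rho_c$, this lies in the range $(\tanh\theta_0-1,\tanh\theta_0+1)$ of $f$. Choose $v_2$ in this range with $v_2<\min\{v_1,0\}$, and let $f^{(i)}=(1-\rho)f+\rho v_i$. Then
\begin{equation}\label{eq:odd}
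f^{(1)}(\theta_0+\theta)=(1-\rho)\tanh\theta+\theta_0/m .
\end{equation}

\paragraph{A single cell}
Fix $Q$ and $\eps'>0$, and let $g\in Y$. We concatenate three plans.

On $[0,T_1]$, with $T_1=\beta^{-1}\log^+(\|g\|/\eps')$, we solve $r=\1_Qf(g+Hr)$. The endpoint is bounded in $Y$ independently of $g$, and $\|g(t)\|_{L^1(Q)}\le\eps'$ for $t\ge T_1$.

Next we apply Proposition~\ref{prop:cell} to the odd function $(1-\rho)\tanh$, and to this endpoint minus $\theta_0\euler^{-\alpha t}$. We add the constant $\theta_0/m$ to the resulting plan. Note that $H(\theta_0/m)=\theta_0(1-\euler^{-\alpha t})$. By \eqref{eq:odd}, we obtain a $\cB$-valued plan for the transfer function $f^{(1)}$. It has bounded duration and defect at most $\eps'$, and it ends within $\eps'$ of $\theta_0\euler^{-\alpha t}$.

Finally, the function $mf^{(2)}(y)-y$ is convex on $[0,\theta_0]$ and negative at both ends. So the solution of $\dot y=\alpha(mf^{(2)}(y)-y)$ with $y(0)=\theta_0$ reaches $0$ in finite time. We use the constant plan $f^{(2)}(y(t))$ until then, and continue by zero.

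Let $T\le T_0+\beta^{-1}\log^+\|g\|$ be the total duration, where $T_0$ does not depend on $g$. Let $v(t)\in\{v_1,v_2\}$ be the value in use at time $t\in[T_1,T]$, and put
\[
\phi=\1_{[T_1,T]}(t)\bigl(v(t)-f(Hr)\bigr).
\]
By (P2) and the bound on $g(t)$ for $t\ge T_1$, we have for almost all $t$
\begin{equation}\label{eq:biased}
\|r-f(g+Hr)-\rho\phi\|_{L^1(Q)}\le(1+2\Lambda)\eps' .
\end{equation}

\paragraph{Gluing}
We repeat the proof of Theorem~\ref{thm:main} from the choice of constants on, with $\cB_0$ enlarged to contain $v_1$ and $v_2$. We take $L$ so small that $\Lambda\Omega_L\le1/2$. Then $\Theta=1/\rho$, so $\delta$, $w$ and $\eps$ do not depend on $L$.

For each cell we use the pair $(r_j,\phi_j)$ just constructed, with $\eps'=\eps/(1+2\Lambda)$. If $\Lambda\|g_j\|\le\eps$, we take $r_j=\phi_j=0$. Both functions satisfy \eqref{eq:size}. Choose $E'\subseteq E$ with $|E'\cap U|=\rho|U|$ for every lattice cube $U$. Keep the definition of $b$, and set
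\[
q=f(g_j+Hr_j)+\1_{E'}\phi_j\quad\text{on }\hat D_j .
\]
On $E\cap\hat D_j$, the value of $q$ is $f(Hr_j)$, $v_1$ or $v_2$. Conditions 1) and 3) of Lemma~\ref{lem:track} thus hold as before.

By \eqref{eq:biased}, on $\hat D_j$ the difference $q-r_j$ equals $(\1_{E'}-\rho)\phi_j$ plus a term of $L^1$-norm at most $\eps$. We have $|\phi_j|\le2F$. Using \eqref{eq:constants} three times, we find on $D_j$
\[
|g+Hq-b|\le3\delta/4+\bigl|H[(\1_{E'}-\rho)\phi_j]\bigr| .
\]
The oscillation of $Hr_j(t)$ on a lattice cube is at most $F\Omega_L$. So $\phi_j$ differs from its cube averages $\bar\phi_j$ by at most $\Lambda F\Omega_L$. The function $(\1_{E'}-\rho)\bar\phi_j$ has mean zero on every cube, so its image under $H$ is at most $2F\Omega_L$. The last term above is therefore at most $(\Lambda A_0+2F)\Omega_L$. For small $L$ this is below $\delta/4$, and condition 2) holds.
\end{proof}

\begin{proof}[Proof of 2) and of the last assertion]
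Let $\kappa=\mu k/\alpha$. Let $V$ be the given cube and $D=V\setminus E$. We have
\[
\int_V\kappa*\1_{V^c}=o(|V|)\quad\text{as }\ell_0\to\infty .
\]
Integrating the hypothesis over $V$ therefore gives $|D|\ge(1-\vartheta-o(1))|V|$, uniformly in $E$. Put $I=m\rho_c-\kappa*\1_{D^c}$. On $V$ we have
\[
I\ge m(\rho_c-\vartheta)-\kappa*\1_{V^c}.
\]
Let $\Phi(s)=\int_0^s\operatorname{artanh}$. We minimize
\[
\cE(s)=\int_D\Bigl(\Phi(s)-\tfrac12s\,(\kappa*s)-Is\Bigr)
\]
over all $s:D\to[-1,1]$, extended by zero. A minimizer exists, because $\Phi$ is convex and continuous on $[-1,1]$ and convolution with $\kappa$ is compact on $L^2(D)$. Since $\kappa$ is even, the minimizer satisfies $s=\tanh(\kappa*s+I)$ on $D$.

Let $s_-=\max\{-s,0\}$. As $\kappa\ge0$, we have
\[
\cE(|s|)\le\cE(s)-2\int_DIs_- .
\]
Minimality gives $\int_DIs_-\le0$, and hence $\int_Ds_-=o(|V|)$. For large $\ell_0$, it follows that $s>-\tanh(\theta_0/2)$ on a subset of $D$ of positive measure. On this subset, $\underline a=\theta_0+\kappa*s+I$ exceeds $\theta_0/2$.

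We have $f(\underline a)=s+\tanh\theta_0$ and $\inf f=\tanh\theta_0-1$. Thus $\underline a$ satisfies the hypothesis of Lemma~\ref{lem:compare} with equality. For $a_0=\1_D\underline a$, every input gives $a(t)\ge\underline a$ on $D$ for all $t$. This proves 2).

For the last assertion, choose $\vartheta\in(\rho,\rho_c)$ and take $E=E_0\cup W_{\ell,w}$, with $E_0$ an $L\ZZ^d$-periodic set of density $\rho$. As $L\to0$, the function $k*\1_{E_0}$ tends to $\rho\int k$ uniformly. As $\ell\to\infty$, the function $k*\1_{W_{\ell,w}}$ tends to $0$ uniformly on the cube of side $\ell_0$ in the middle of a mesh. So 2) applies.
\end{proof}

\subsection{The walls cannot be omitted}

We say that $E$ satisfies the GCC if there are $\ell_1,c>0$ such that every line segment of length $\ell_1$ meets $E$ in a set of length at least $c$.

\begin{theorem}\label{thm:toom}
Let $d=2$, $\alpha=1$, $\mu=20$ and $f=\tanh$. There are a kernel $k$, which is a sum of three Gaussians, and a thick set $E_0$ satisfying the GCC, with the following property. For every $w$, some superset of $E_0$ contains a lattice of discs of radius $w$ and does not stabilize $0$, for any choice of $p$ and $\beta$.
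\end{theorem}

For this field, Theorem~\ref{thm:main} applies with $y^*=0$ and $L_0=\infty$.

\begin{proof}
Let $\nu_1,\nu_2,\nu_3$ be Euclidean unit vectors at mutual angles $2\pi/3$. Let $k$ be the sum of three Gaussians of mass $1/3$ centered at these points. We have $\nu_i\cdot\nu_j=-1/2$ for $i\ne j$. If the Gaussians are narrow enough, then $\int_{\{\nu_i\cdot z>0\}}k\le0.35$ for each $i$.

The triangle $\cT=\{x:\nu_i\cdot x\le w,\ i=1,2,3\}$ contains a disc of radius $w$. If $x\notin\cT$, then $\nu_i\cdot x>w$ for some $i$, and $x-z\in\cT$ forces $\nu_i\cdot z>0$. Hence $k*\1_{\cT}\le0.35$ outside $\cT$.

Let $E_0=W_{L,L/200}$, with $L$ so small that $k*\1_{E_0}\le0.02$. This set is thick and satisfies the GCC. Let $E=E_0\cup(\cT+\ell\ZZ^2)$, where $\ell$ is a multiple of $L$. For large $\ell$, the triangles other than the nearest one contribute at most $0.03$ to $k*\1_E$. So $k*\1_E\le0.4$ on $E^c$, and $E^c$ is a periodic set of positive measure.

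Since $20\,(0.6\tanh3-0.4)>3$, Lemma~\ref{lem:compare} applies with $D=E^c$ and $\underline a=3$. Take $a_0=3\cdot\1_{\Pi_{2N}}$, so that $Z(0)$ vanishes on $\Pi_{2N}$. For each fixed $t$ and all large $N$, the lemma gives $a(t)\ge2$ on $\Pi_N\setminus E$, whatever the input. Thus $\|a(t)\|_p\ge c\|a_0\|_p$ with $c>0$ independent of $t$. This contradicts the estimate required for stabilization.
\end{proof}

\section{Discussion}\label{sec:discussion}

For one undelayed population with $f(\theta)=\tanh(\theta-\theta_0)+\tanh\theta_0$ and $\theta_0\ge0$, the results give the following picture at strong coupling. If $\theta_0=0$ or $\int k\le0$, an arbitrarily small fraction of actuated tissue suffices. Otherwise, any fraction above $\rho_c$ suffices, and $\rho_c$ increases to $\tanh\theta_0$ as $\mu\to\infty$. Both statements depend on the kernel only through its integral. More generally, Turing patterns, bumps and oscillations never by themselves force a positive density of actuators. By Theorem~\ref{thm:main}, this can happen only in the presence of a second constant equilibrium.

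Approximate controllability to arbitrary targets is impossible for bounded $f$ unless $E$ has full measure, since \eqref{eq:volterra} gives $|a-g|\le A_0$ on $E^c$. For saturating fields, steering to an equilibrium is therefore the natural global question.

The results have several limitations. All populations must be actuated on $E$. The input combines a reference computed from $a_0$ with a correction that uses the whole state, so it is not a static feedback. The constant $M$ depends on the size of the cells, and we have not estimated it. We have proved that $\rho_c$ is sharp only for even nonnegative kernels and in the sense of Theorem~\ref{thm:density}. Sets with structure on the scale of the kernel might do better.

Two questions remain open. The first is to identify $y^*$ when there are several equilibria and no symmetry. The second concerns the geometry. The kernel in Theorem~\ref{thm:toom} is not even, and we do not know whether large patches can replace the walls when the kernel is even.

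\end{document}
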